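# Lower Bounds for the Computational Power of Networks of Spiking Neurons Without Linear Response Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass has shown that a finite network of spiking neurons can simulate Turing machines in real-time, provided that the excitatory response-function has an exactly linear rising segment and an exactly linear falling segment. We prove the same conclusion when the response-function merely has a positive derivative at one single point. For piecewise absolutely continuous response-functions this hypothesis cannot be weakened. For smooth response-functions we obtain more: finite networks can simulate in real-time register machines that add, multiply and compare arbitrarily large integers at unit cost.

## 1 Introduction and Basic Definitions

A network of spiking neurons can hold a real number in the time difference between two spikes. Maass, 1996, showed that this gives a network of fixed size the power of a Turing machine. By Theorem 2.1 of that article, there is for each $d$ one finite network which simulates, with suitable rational weights, any $d$-tape Turing machine in real-time. With real weights such a network computes any function on binary strings.

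The essential hypothesis of that theorem is that the excitatory postsynaptic potential (EPSP) rises *exactly linearly* on some interval and falls *exactly linearly* on another one. The customary shapes of an EPSP, such as $xe^{-x}$ or a difference of two exponentials, have no linear segments. It is not enough that they are nearly linear on short intervals. The tape is stored in the digits of a time difference, and an error of fixed size can destroy all but a bounded number of these digits.

Some hypothesis on the shape is needed, since networks with piecewise constant response-functions are strictly weaker (Maass and Ruf, 1999; for a survey see Šíma and Orponen, 2003). Such networks can simulate counter machines, and thereby Turing machines with at least exponential slowdown (Maass, 1996, section 4). All earlier real-time simulations in this model that we know of rely on exactly linear segments. Later work on general purpose computation with spikes (Lagorce and Benosman, 2015; Kwisthout and Donselaar, 2020; Date et al., 2021) concerns other, specific neuron models. The classical results on analog neural nets show a similar contrast: the fast simulation of Siegelmann and Sontag, 1995, uses a piecewise linear activation function, whereas that of Kilian and Siegelmann, 1996, for sigmoidal nets has exponential slowdown.

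In this article we replace both linear segments by *one point at which the EPSP has a positive derivative*. We assume no rate of convergence for the difference quotients, and no continuity or monotonicity elsewhere. We use the model of Maass, 1996, with continuous time and constant weights.

**Definition of a Spiking Neuron Network (SNN):** *Fix a threshold-function $\Theta$, an excitatory response-function $\varepsilon^E$, an inhibitory response-function $\varepsilon^I$, and numbers $0\le\Delta_{\min}<\Delta_{\max}$. An SNN is a finite directed graph of neurons, some of which are input or output neurons. Each edge $\langle u,v\rangle$ has a weight $w_{u,v}\in[0,1]$, a delay $\Delta_{u,v}\in[\Delta_{\min},\Delta_{\max}]$, and a response-function $\varepsilon_{u,v}\in\{\varepsilon^E,\varepsilon^I\}$.*

*The set $F_v$ of firing times of an input neuron $v$ is given. Every other neuron $v$ has the potential*

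$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{s\in F_u} w_{u,v}\cdot\varepsilon_{u,v}(t-s-\Delta_{u,v}).$$

*It fires first at time $\inf\{t\geq 0:P_v(t)\ge\Theta(0)\}$. After a firing at time $s$ it fires next at time $\inf\{t>s:P_v(t)\ge\Theta(t-s)\}$.*

Our proof has three main steps. A point of positive derivative allows a neuron to compute an inexact average of two firing times. We first show that this suffices for keeping an *exact* record of the past, which can be read from the beginning. Secondly, the average is almost exact on a very short time interval, so that a stack works there for a large but limited number of operations. Finally, two real constants, which are built into the delays, supply ever shorter intervals as early as they are needed. In each new interval the stack is rebuilt from the record, while its predecessor is still in service.

Several ingredients have earlier sources. Phase coding, delay- and inhibition modules, and averaging on the rising part of an EPSP are from Maass, 1996. The base 4 code for stacks follows Siegelmann and Sontag, 1995. Approximating linear gates and products at a point of smoothness is a familiar device for feedforward nets (see Koiran and Sontag, 1997). Our record is a nonlinear form of arithmetic coding (Rissanen and Langdon, 1979), and its replay is a form of global rebuilding (Overmars, 1983). Pairs of reals with alternating long gaps in their expansions occur in Erdős, 1962.

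**Definition of real-time computation and real-time simulation**

Following Maass, 1996, a machine processes a sequence of pairs $\langle x(i),y(i)\rangle$ *in real-time $r$* if it answers each input $x(i)$ with the output $y(i)$ within $r$ steps. The input $x(i+1)$ arrives after this answer. A machine $M'$ *simulates $M$ in real-time* if there is a constant $c$ such that, for all $r$, every sequence that $M$ processes in real-time $r$ is processed by $M'$ in real-time $cr$. For an SNN, the steps are all the spikes that occur between one input and the next.

**Input- and Output-Conventions**

A start neuron fires once, at time 0, when the first input is presented. Each output is marked by a reference spike, and the next input is presented at a fixed time $\kappa>0$ after it. The number $\kappa$ is a constant of the network.

We treat both codings that Maass considers. In *letter coding*, a letter is given by the set of input (or output) neurons that fire at the reference time. The alphabet is fixed and finite, and contains 0, 1, a blank and an end marker. In *phase coding*, a whole word $x\in\{0,1\}^*$ is given by the time difference $\varphi(x1)$ between a reference spike and a second spike. The appended 1 marks the end of the word. The code $\varphi$ is defined in subsection 2.6 and depends on $\varepsilon^E$. For a linear segment it is Maass's code $\varphi(b_1\ldots b_\ell)=\sum_i b_i2^{-i-c}$.

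**Structure of this Article**

Section 2 contains our assumptions, the main theorem and its proof. In section 3 we add multiplication for smooth response-functions. In section 4 we show in which sense our hypothesis is necessary, and what remains true without it. Section 5 gives conclusions.

## 2 Simulation of Turing Machines by Networks of Spiking Neurons

We make the following **basic assumptions**, for some constants $0<\tau_{ref}<\tau_{end}$, $\sigma_3>0$ and $0<\tau_1<\tau_2<\tau_3$.

(1) *$\theta:=\Theta(0)$ is positive and finite, $\Theta\ge\theta$ everywhere, $\Theta=\infty$ on $(0,\tau_{ref})$, and $\Theta=\theta$ on $[\tau_{end},\infty)$.*

(2) *$\varepsilon^E$ is nonnegative and bounded, and vanishes outside $(0,\sigma_3)$.*

(3) *$\varepsilon^I$ is negative on $(0,\tau_3)$ and vanishes elsewhere. It is non-increasing on $[0,\tau_1]$ and non-decreasing on $[\tau_2,\tau_3]$.*

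(4) *There is a point $\sigma$ at which $\varepsilon^E$ is differentiable, with derivative $s_0>0$.*

Conditions (1)–(3) are contained in the assumptions of Maass, 1996. Condition (4) replaces his two linear segments. It implies that $\varepsilon^E(\sigma)>0$, hence $0<\sigma<\sigma_3$. We set $W:=\theta/\varepsilon^E(\sigma)$. Under Maass's assumptions, (4) holds at the midpoint of the rising segment, and $W$ is rational.

**Theorem 2.1** *Assume (1)–(4). Then for every $d\in\mathbf N$ there is a finite SNN $\mathcal N(d)$, with fixed graph and fixed delays, that has the following properties.*

*(i) For every Turing machine $M$ with at most $d$ tapes there are weights from $[0,1]$ with which $\mathcal N(d)$ simulates $M$ in real-time. These weights are rational if $W$ is rational.*

*(ii) For every function $F:\{0,1\}^*\to\{0,1\}^*$ there are real weights from $[0,1]$ with which $\mathcal N(d)$ computes $F$.*

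*This holds for letter coding as well as for phase coding.*

The **proof** occupies subsections 2.1 to 2.9. In subsections 2.1 to 2.5 we show that SNN's can run programs that compare and average phases. The remaining subsections develop the program.

### 2.1 Conditions on the Neurons

We may assume that $\Delta_{\min}>0$, by shrinking the range of delays. The function

$$\omega(h):=\sup_{0<|z|\le h}\frac{|\varepsilon^E(\sigma+z)-\varepsilon^E(\sigma)-s_0z|}{s_0|z|},\qquad \omega(0):=0,$$

is non-decreasing, and $\omega(h)\to0$ for $h\to0$ by (4). We fix $\rho>0$ so that

$$2\rho<\min(\tau_{ref},\ \tau_1,\ \tau_3-\tau_2)\qquad\text{and}\qquad\omega(2\rho)\le 1/6 .$$

In particular

$$\text{(a)}\qquad \varepsilon^E(\sigma-z)<\varepsilon^E(\sigma)<\varepsilon^E(\sigma+z)\qquad\text{for }0<z\le2\rho .$$

During the construction we allow weights larger than 1, as well as parallel edges. Both are removed at the end. Let the integer $G$ bound all weights and edge multiplicities, and replace every neuron by $G$ groups of $G$ copies. Replace the $i$-th edge from $u$ to $v$, of weight $w$, by edges of weight $w/G$ from all members of the $i$-th group of $u$ to all copies of $v$. Then every copy has the potential of its original. As in Maass, 1996, each input spike is given to all copies of its input neuron.

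A *module* is an SNN with an acyclic graph. If it has depth $k$ and receives no input after time $t$, then none of its neurons fires after time $t+k(\Delta_{\max}+\sigma_3)$. After a further time $\Delta_{\max}+\sigma_3+\tau_3+\tau_{end}$ all responses have ended and all thresholds equal $\theta$. The module is then *at rest*, and behaves as if it had never been used. All statements about modules refer to modules that start at rest.

### 2.2 Delay- and Inhibition Modules

For positive integers $w,k$ consider the functions

$$J_{on}(t):=w\sum_{i=0}^k\varepsilon^I(t-i\rho),\qquad J_{off}(t):=w\sum_{i=0}^k\varepsilon^I(t+\tau_3+i\rho).$$

Both are nowhere positive. Given any *strength* $K>0$ and *duration* $\Lambda>\rho$, we can choose $w$ and $k$ so that

- $J_{on}=0$ on $(-\infty,0]$, $J_{on}$ is non-increasing on $(-\infty,\rho]$, and $J_{on}\le-K$ on $[\rho,\Lambda]$;
- $J_{off}=0$ on $[0,\infty)$, and $J_{off}\le-K$ on $[-\Lambda,-\rho]$.

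Indeed, let $k\rho\ge\Lambda$. On $(-\infty,\rho]$ only the term $i=0$ of $J_{on}$ can be nonzero. For $t\in[\rho,\Lambda]$ some term has its argument in $[\rho,2\rho]$, so $J_{on}(t)\le w\varepsilon^I(\rho)$ by (3). Similarly $J_{off}\le w\varepsilon^I(\tau_3-\rho)$ on $[-\Lambda,-\rho]$. It remains to take $w$ large.

Under our assumptions one EPSP may cause a whole burst of spikes. The following lemma yields single spikes.

**Lemma 2.2** *There is a $D_0>0$ such that for every real $D\ge D_0$ there is a module whose output neuron $v$ answers a single input spike at time 0 with a single spike at time $D$. The potential $P_v$ is bounded from above, and $P_v<\theta$ outside $[D,D+2\rho]$. All weights are integers.*

**Proof.** Consider a chain $u_0,\ldots,u_k$ with excitatory edges of weight $\lceil W\rceil$ and delays $\Delta_1,\ldots,\Delta_k$, in which $u_0$ fires once, at time 0. If $u_{i-1}$ fires first at time $t$, then $u_i$ fires first at time $t+\Delta_i+a_i$ for some $a_i\in[0,\sigma]$. Changing a delay merely translates all later spike trains of the chain. Hence $a_i$ depends neither on the delays nor on $k$.

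With $A_k:=a_1+\dots+a_k$, the first firing time of $u_k$ can therefore be any number in $[A_k+k\Delta_{\min},A_k+k\Delta_{\max}]$. This interval meets the one for $k+1$ as soon as $k(\Delta_{\max}-\Delta_{\min})\ge\sigma+\Delta_{\min}$. Thus these intervals cover a half-line $[D_1,\infty)$. Set $D_0:=D_1+\Delta_{\min}$.

Given $D\ge D_0$, let $v$ be the last neuron of a chain whose first output spike occurs at time $D$. Its potential is bounded and eventually zero. Attach further chains to $u_0$, whose last neurons inhibit $v$ through edges of delay $\Delta_{\min}$. Choose them so that their first spikes together contribute $J_{on}(t-D-\rho)$ to $P_v(t)$. Their later spikes only add inhibition. The potential of $v$ is unchanged up to time $D+\rho$. For sufficient strength and duration it is at most 0 from time $D+2\rho$ on. Hence $v$ fires at time $D$, and never again since $2\rho<\tau_{ref}$. ∎

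We call this a *delay module of latency $D$*. Set $B:=D_0+\Delta_{\min}$. With delay modules, a spike at time $x$ can be made to contribute to the potential of a given neuron exactly

$$w\,\varepsilon^E(t-x-z),\qquad J_{on}(t-x-z),\qquad\text{or}\qquad J_{off}(t-x-z).$$

In the first two cases any $z\ge B$ is possible, and in the third case any sufficiently large $z$.

### 2.3 Modules for Comparison and Selection

A *phase* is a number in $[0,\rho]$. A module *computes* a function $f:[0,\rho]^k\to[0,\rho]$ *with latency $D$* if a clock spike at time 0, together with one spike at time $x_i$ from the $i$-th input neuron for each $i$, causes exactly one output spike, at time $D+f(x_1,\ldots,x_k)$.

By Lemma 2.2 the identity and all constants can be computed, and a latency can be raised to any sufficiently large value. Hence latencies can be equalized, and the computable functions are closed under composition. We need two further devices.

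*Veto.* Suppose that a neuron $u$ fires at most once, at some time $s$ in a fixed interval $[0,t_1]$. Take a delay module of latency $D\ge t_1+B+\rho$ whose input spike lies in $[0,\rho]$. Let $u$ contribute $J_{on}(t-s-B)$ to its output neuron. For sufficient strength and duration this cancels all excitation during $[D,D+3\rho]$. So the delay module stays silent if $u$ fires, and works unchanged otherwise.

*Merging.* If exactly one of two neurons fires, we can give both of them the outgoing edges of the input neuron of one delay module. Its output repeats the spike that occurred.

**Lemma 2.3** *Some module with integer weights computes the function $\mathrm{sel}(x,y,z_1,z_2)$, which equals $z_1$ if $x<y$ and $z_2$ otherwise.*

**Proof.** Let $P$ be the potential of the output neuron of a delay module of latency $D\ge B+\rho$, for an input spike at time 0. Choose $J_{on}$ with strength $\sup P$ and duration $4\rho$, and set

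$$Z:=\{z\ge D-2\rho:\ P(t)+J_{on}(t-z)\ge\theta\text{ for some }t\}.$$

If $t$ witnesses that $z\in Z$, then $t\in[D,D+2\rho]$, so $t-z\le4\rho$. By the choice of $J_{on}$ this forces $t-z<\rho$, and thus $z>D-\rho$. Since $J_{on}$ is non-increasing on $(-\infty,\rho]$, the same $t$ is a witness for all $z'>z$. Also $D+2\rho\in Z$. Therefore $Z$ is a half-line with an endpoint $z^*\ge D-\rho\ge B$.

We can thus build a neuron $c$ with potential $P(t-x)+J_{on}(t-y-z^*)$. It fires at most once, and only within $[D,D+3\rho]$. Since $z^*+y-x\ge D-2\rho$, it fires if and only if $z^*+y-x\in Z$.

If $z^*\notin Z$, this means that $x<y$. Send $z_2$ through a delay module that is vetoed by $c$. Send $z_1$ through a second delay module that is vetoed by the output neuron of the first one. Exactly one of the two spikes gets through. Equalizing the latencies and merging yields $\mathrm{sel}$.

If $z^*\in Z$, then $c$ fires if and only if $y<x$ fails. In this case we exchange $x$ with $y$ and $z_1$ with $z_2$. ∎

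Thus arbitrarily close phases can be compared exactly. Whatever the shapes of $\varepsilon^E$ and $\varepsilon^I$ are, their influence is absorbed by the one delay $z^*$.

### 2.4 A Module for Averaging Phases

For phases $x,y$ and $\lambda\in[0,1]$ define

$$g(t):=(1-\lambda)\,\varepsilon^E(\sigma+t-x)+\lambda\,\varepsilon^E(\sigma+t-y),$$

$$m_\lambda(x,y):=\inf\{t\ge\min(x,y):\ g(t)\ge\varepsilon^E(\sigma)\}.$$

**Lemma 2.4** *The number $m_\lambda(x,y)$ lies in $[\min(x,y),\max(x,y)]$, and*

$$\text{(b)}\qquad |m_\lambda(x,y)-(1-\lambda)x-\lambda y|\le|x-y|\cdot\omega(|x-y|).$$

*The function $m_\lambda$ is computed by a module in which two edges have the weights $(1-\lambda)W$ and $\lambda W$. All other weights are integers, and nothing else depends on $\lambda$.*

**Proof.** By (a) we have $g(\max(x,y))\ge\varepsilon^E(\sigma)$, which gives the first claim. Let $h:=|x-y|$ and $\mu:=(1-\lambda)x+\lambda y$. For $t$ between $x$ and $y$,

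$$|g(t)-\varepsilon^E(\sigma)-s_0(t-\mu)|\le s_0h\,\omega(h).$$

For such $t$, the inequality $g(t)\ge\varepsilon^E(\sigma)$ therefore fails if $t<\mu-h\omega(h)$, and holds if $t\ge\mu+h\omega(h)$. This proves (b).

For large $D$, subsection 2.2 provides a neuron $v$ with

$$P_v(D+t)=W g(t)+J_{off}(t)+J_{on}(t-\rho).$$

Both inhibitions are triggered by the clock spike, with strength $W\sup\varepsilon^E$ and duration $\sigma_3+\rho$. Since $g$ vanishes outside $[-\sigma_3,\sigma_3+\rho]$, this potential is at most 0 for $t\le-\rho$ and for $t\ge2\rho$. By (a) it is less than $\theta$ for $-\rho<t<\min(x,y)$. For $t\in[0,\rho]$ it equals $Wg(t)$. Hence $v$ fires first at time $D+m_\lambda(x,y)$, and its refractory period lasts beyond $D+2\rho$. ∎

We write $m:=m_{1/2}$. By (b) and the choice of $\rho$,

$$\text{(c)}\qquad x+\tfrac13(y-x)\le m(x,y)\le x+\tfrac23(y-x)\qquad\text{for }x<y.$$

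### 2.5 Simulation of Phase Machines by SNN's

A *phase machine* has finitely many registers, which hold phases and are initially 0. It works in cycles $0,1,2,\ldots$. In each cycle its input registers are set from outside, a fixed loop-free program is executed, and its output registers are read. The program may branch on tests $X<Y$, and may use assignments

$$X:=\alpha,\qquad X:=Y,\qquad X:=m_\lambda(Y,Z),$$

with constants $\alpha\in[0,\rho]$ and $\lambda\in[0,1]$. Such a machine can test equality. It can keep the state of a finite control in a register that takes finitely many values.

**Lemma 2.5** *For every phase machine there are a finite SNN and numbers $0<D<\pi$ with the following property. Let the start neuron fire at time 0, and let each input value $x$ of cycle $i$ be supplied as a spike at time $i\pi+x$. Then each output value $y$ of cycle $i$ appears as a spike at time $i\pi+D+y$. In inputs and outputs, the value $\rho$ is represented by the absence of a spike.*

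*The SNN uses $O(1)$ spikes per cycle. Its weights are integers, apart from those named in Lemma 2.4, and the constants $\lambda$ affect only the latter weights.*

**Proof.** We evaluate both branches of each test and choose between the results with $\mathrm{sel}$. The new register contents are then compositions of constants, $\mathrm{sel}$ and functions $m_\lambda$, applied to the old contents and the inputs. By Lemmas 2.3 and 2.4 they are computed by a module.

At each external input we merge the delayed input spike with the constant $\rho$, vetoed by that input spike. This converts an absent spike into the value $\rho$. At each external output $y$ we use the module for $\mathrm{sel}(y,\rho,y,\rho)$, omitting from the final merging the branch that carries the last argument. This suppresses the spike if $y=\rho$. We add the clock as a further output, and give all outputs the same latency $D$.

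Now connect the outputs for the clock and for the stored register contents back to the corresponding inputs, each through $k$ delay modules of latency $D_0$ in series. Set $\pi:=D+kD_0$. The time that each of our modules needs to come to rest is independent of $k$. So for large $k$ each module is at rest whenever it is used again. The start neuron receives copies of the outgoing edges of the last neurons of all feedback lines. It thereby supplies the first clock spike and the initial values 0.

Correctness follows by induction on $i$. Each non-input neuron fires at most $1+\pi/\tau_{ref}$ times per cycle. ∎

With $\kappa:=\pi-D$ this agrees with our input- and output-conventions. From now on we only have to program phase machines.

### 2.6 An Exact Record of Unlimited Length

We assign a half-open interval $I_w$ to each word $w\in\{0,1\}^*$. The empty word gets $[0,\rho)$. If $I_w=[l,r)$, then

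$$I_{w0}:=[l,m(l,r)),\qquad I_{w1}:=[m(l,r),r).$$

By (c), the length of $I_w$ is positive and at most $\rho\,(2/3)^{|w|}$. Let $\varphi(w)$ be the left endpoint of $I_w$. If $\varepsilon^E$ is linear on $[\sigma-\rho,\sigma+\rho]$ and $\rho=2^{-c}$, then $m$ is the exact average and $\varphi$ is Maass's code.

**Lemma 2.6** *A phase machine can maintain a word $w$, initially empty, and a fixed number of reading heads on it. Each of the following takes $O(1)$ instructions: appending a bit, resetting a head to the beginning, testing whether a head is at the end, and reading the next bit with a head.*

**Proof.** We store the endpoints of $I_w$. For a head that has read the prefix $u$ we store the endpoints of $I_u=[l,r)$. Appending and resetting are immediate. The head is at the end if and only if $I_u=I_w$. Otherwise let $b$ be the next bit. Since $\varphi(w)\in I_{ub}$, we have $b=0$ if and only if $\varphi(w)<m(l,r)$. We then replace $I_u$ by $I_{ub}$. ∎

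The inaccuracy of $m$ is harmless here, because a head repeats precisely the calculations by which the word was written.

### 2.7 Simulation of a Stack for a Limited Number of Operations

A *storage device* has an initial state and finitely many operations. Each operation changes the state and returns an answer from a finite set.

A *local implementation* of a device uses finitely many registers of a phase machine. It consists of one loop-free routine for each operation, and a loop-free initialization routine that receives two phases $a<a'$. We call $[a,a']$ the *frame*. We require that for every $N\ge1$ there is an $h_N>0$ such that, in every frame of length at most $h_N$, every sequence of at most $N$ operations is answered correctly.

We consider a stack whose initial content is an infinite bit sequence $e=e_1e_2\ldots$, with $e_1$ on top. Its operations are PUSH(0), PUSH(1) and POP. Set

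$$q(e):=\sum_{i\ge1}3e_i4^{-i}.$$

Then $q(be)=(3b+q(e))/4$ for $b\in\{0,1\}$. This number lies in $[0,1/4]$ if $b=0$, and in $[3/4,1]$ if $b=1$.

**Lemma 2.7** *The stack with initial content $e$ has a local implementation that depends on $e$ only through the constant $\lambda=q(e)$. The numbers $h_N$ do not depend on $e$.*

**Proof.** We use three registers $l,x,r$ and the following routines.

- Initialization: $l:=a$, $r:=a'$, $x:=m_\lambda(a,a')$.
- PUSH(0): $x:=m(m(x,l),l)$.
- PUSH(1): $x:=m(m(x,r),r)$.
- POP: if $x<m(l,r)$, answer 0 and set $r:=m(m(r,l),l)$. Otherwise answer 1 and set $l:=m(m(l,r),r)$.

Let $h:=a'-a$. Consider first the *ideal* run, in which $m$ and $m_\lambda$ are replaced by exact averages, and call its register contents $l^*,x^*,r^*$. The ratio $Q:=(x^*-l^*)/(r^*-l^*)$ is initially $q(e)$. PUSH($b$) turns it into $(3b+Q)/4$, and a POP with answer $b$ turns it into $4Q-3b$. By induction $Q$ is always the code of the stack content, and all answers are correct. After $k$ operations we have $r^*-l^*\ge4^{-k}h$, and hence

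$$\text{(d)}\qquad |x^*-(l^*+r^*)/2|\ge4^{-k-1}h.$$

In the actual run all values stay in the frame. By (b), each average has an error of at most $\eta:=h\omega(h)$. An exact average does not increase the largest error of its arguments. So if both runs take the same branches during $k$ operations, their registers then differ by at most $(2k+1)\eta$. Consequently $x-m(l,r)$ differs from its ideal value by at most $(4k+3)\eta$.

Choose $h_N>0$ with $\omega(h_N)\le16^{-N}$. For $h\le h_N$ and $k<N$ we get

$$(4k+3)\eta\le(4N-1)16^{-N}h<4^{-N}h\le4^{-k-1}h.$$

By (d), both runs take the same branch in operation $k+1$ as well. ∎

### 2.8 Removal of the Limit on the Number of Operations

Since $\omega$ may tend to 0 arbitrarily slowly, the numbers $h_N$ may decrease arbitrarily fast. Repeated halving would then produce short frames far too late. The following lemma is the central step of the proof.

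**Lemma 2.8** *If a storage device has a local implementation, then a phase machine can answer every infinite sequence of its operations correctly, with $O(1)$ instructions for each operation. Apart from the given routines, the program uses only averages with $\lambda=1/2$, and its constants can be chosen from a knowledge of $m$ and $(h_N)_{N\geq 1}$ alone.*

**Proof.** We call the treatment of the $n$-th operation *round $n$*. Set $n_0:=1$ and $n_1:=2$. For $j\ge0$ choose recursively an integer $n_{j+2}\ge2n_{j+1}$ with

$$\text{(e)}\qquad \rho\,(2/3)^{n_{j+2}-1}\le h_{2n_{j+1}}.$$

*Two constants.* For $p\in\{0,1\}$ let $\beta_p$ be the infinite bit sequence that has its ones exactly at the positions $n_j$ with $j\equiv p \pmod 2$. The intervals $I_u$ of the prefixes $u$ of $\beta_p$ shrink to a point $\alpha_p$. Since $\beta_p$ contains infinitely many zeros and infinitely many ones, $\alpha_p$ is an interior point of all these intervals.

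Given the constant $\alpha_p$, the machine can read $\beta_p$ as in Lemma 2.6, with $\alpha_p$ in place of $\varphi(w)$. In round $n$ it reads the $n$-th bit of both sequences. Thus it recognizes each round $n_j$, together with the parity $p$ of $j$.

In that round it holds the left endpoint $a_j$ of the interval that belongs to the first $n_j$ bits of $\beta_p$. The following bits of $\beta_p$ are 0 up to position $n_{j+2}-1$, and zeros do not move the left endpoint. Hence (e) gives

$$\text{(f)}\qquad 0<\alpha_p-a_j\le h_{2n_{j+1}}.$$

*Two copies.* The machine has two sets of registers for the local implementation, numbered 0 and 1. It also keeps a record as in Lemma 2.6, with one reading head for each set. Round $n$ proceeds as follows.

1. Append the requested operation to the record, as a block of bits of fixed length.
2. Read the $n$-th bits of $\beta_0$ and $\beta_1$. If $n=n_j$, with $j$ of parity $p$, initialize register set $p$ with the frame $[a_j,\alpha_p]$ and reset its head. We call the result *copy $j$*. It overwrites copy $j-2$, if $j\geq 2$.
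3. Let each existing copy execute the next two operations of the record, stopping early if its head reaches the end.
4. If the head of the newest copy is at the end of the record, return the last answer of that copy. Otherwise return the last answer of the other copy.

This takes $O(1)$ instructions.

*Correctness.* Copy $j$ exists in the rounds $n$ with $n_j\le n<n_{j+2}$. After step 3 of such a round it has executed the first

$$\min\bigl(n,\ 2(n-n_j+1)\bigr)$$

operations. So it is up to date whenever $n\ge2n_j-2$. By (f), its first $2n_{j+1}$ answers are correct.

Now let $n_j\le n<n_{j+1}$, so that copy $j$ is the newest one. If it is up to date, the machine returns its $n$-th answer, which is correct because $n<2n_{j+1}$. Otherwise $n<2n_j-2$, and in particular $j\ge1$. Then copy $j-1$ is up to date, because $n\ge n_j\ge2n_{j-1}$. Its $n$-th answer is correct because $n<2n_j$. ∎

The use of two constants avoids a circular requirement. The frame of copy $j$ has to last until round $2n_{j+1}$, but its length is controlled by $n_{j+2}$, which is chosen afterwards.

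### 2.9 Construction of $\mathcal N(d)$

Let $U$ be a finite control with finitely many stacks, all of which have the same infinite initial content $e$. By coding symbols as blocks of bits and pushing a bottom marker, $U$ can use any of these stacks as an initially empty one. Two stacks simulate a tape in real-time. The machine $U$ first pops $e_1$ from one stack.

If $e_1=0$, it reads from this stack a self-delimiting program of a Turing machine $M$ with at most $d$ tapes. It then acts as the usual universal machine, with a separate tape for each tape of $M$ and a fixed number of auxiliary tapes (see Hopcroft and Ullman, 1979). Reading the program, and simulating one step of $M$, each take a number of steps that is bounded in terms of $M$ alone. Thus $U$ simulates $M$ in real-time.

If $e_1=1$, it regards the rest of $e$ as a self-delimiting list of all pairs $\langle x,F(x)\rangle$ for some function $F$. It reads its input $x$, searches the list, and outputs $F(x)$.

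By Lemmas 2.7 and 2.8, a phase machine can execute one step of $U$ per cycle. This phase machine depends on $e$ only through $\lambda=q(e)$. In particular $\alpha_0$ and $\alpha_1$ do not depend on $M$ or $F$. For letter coding, its input and output registers take the values 0 (spike) and $\rho$ (no spike).

For phase coding we assume, as in Maass, 1996, that $M$ receives each word $x$ on a read-only tape and writes its answer $y$ on a write-only tape. The phase machine stores the input phase $\varphi(x1)$, and reads $x1$ from it as in Lemma 2.6. It fetches one bit whenever $M$ enters a new input cell, and $U$ keeps the bits already fetched on a tape. The final 1 is recognized because $x1$ is the only prefix $u$ of $x1$ with $\varphi(u)=\varphi(x1)$. The output bits are appended to a fresh record. When $M$ has finished, the machine appends a 1 and outputs $\varphi(y1)$. All this costs $O(1)$ instructions per step.

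Let $\mathcal N(d)$ be the SNN that Lemma 2.5 provides for this phase machine, normalized as in subsection 2.1 with an integer $G\ge W$ that is independent of $\lambda$. Its graph and delays do not depend on $e$. Up to the factor $1/G$, each weight is an integer or one of $W/2$, $\lambda W$, $(1-\lambda)W$.

For (i), let $e$ consist of 0, the program of $M$, and infinitely many zeros. Then $\lambda$ is rational, so all weights are rational if $W$ is. For (ii), let $e$ consist of 1 and the list for $F$. This proves Theorem 2.1. ∎

**Corollary 2.9** *Assume (1)–(3). The conclusions of Theorem 2.1 hold whenever $\varepsilon^E$ is absolutely continuous and not identically zero. They hold with rational weights in (i) whenever $\varepsilon^E$ has a positive derivative throughout some open interval.*

In the first case $\varepsilon^E$ is the integral of its derivative, which must therefore be positive somewhere. In the second case the intermediate value theorem provides a point $\sigma$ with rational $W$. The second case includes $xe^{-x}$ and $e^{-ax}-e^{-bx}$ for $0<a<b$, cut off in any way that respects (2).

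## 3 Beyond Turing Machines

The operations on phases that Maass, 1996, derives from linear segments are addition, subtraction, comparison and multiplication with constants. We show now that a curved EPSP provides in addition the product of two variables, on integer data.

An *integer machine* has a finite control that reads and writes letters, and finitely many registers that hold arbitrary integers, initially 0. In one step it can test whether $X>0$, or execute one of

$$X:=1,\qquad X:=-Y,\qquad X:=Y+Z,\qquad X:=Y\cdot Z.$$

Within $n$ steps it can produce and compare numbers with exponentially many digits. We consider the following strengthening of (4).

(5) *On some open interval $\varepsilon^E$ is twice continuously differentiable, $(\varepsilon^E)'$ is positive, and $(\varepsilon^E)''/(\varepsilon^E)'$ is not constant.*

The two examples above satisfy (5) on their rising parts. So does *every* continuous $\varepsilon^E\not\equiv0$ that satisfies (2) and is twice continuously differentiable on $(0,\sigma_3)$. Indeed, its derivative is positive at some point to the left of a maximum. Between that point and the next zero of the derivative, $\log(\varepsilon^E)'$ tends to $-\infty$, and hence cannot have a constant derivative.

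**Theorem 3.1** *Assume (1)–(3) and (5). Then every integer machine can be simulated in real-time by a finite SNN with rational weights from $[0,1]$.*

**Proof.** Choose two points $\sigma,\tilde\sigma$ in the interval from (5) at which $(\varepsilon^E)''/(\varepsilon^E)'$ has different values and $\varepsilon^E/\theta$ is rational. This is possible because the points with the latter property are dense. Take $\rho$ small enough for both points, and so that their $2\rho$-neighbourhoods lie in the interval. Lemma 2.4 gives two averages $m,\tilde m$, and Lemma 2.5 applies to phase machines that use both. By Lemma 2.8 it suffices to find a local implementation of the storage device formed by the integer registers.

We have $m(x,y)=(x+y)/2+\psi(y-x)$, where $\psi(z)$ is the unique solution in $[-|z|/2,|z|/2]$ of

$$\varepsilon^E(\sigma+\psi+z/2)+\varepsilon^E(\sigma+\psi-z/2)=2\varepsilon^E(\sigma).$$

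By the implicit function theorem $\psi$ is twice continuously differentiable near 0, and differentiation gives

$$\psi(0)=\psi'(0)=0,\qquad\psi''(0)=-\frac{(\varepsilon^E)''(\sigma)}{4(\varepsilon^E)'(\sigma)}.$$

The same holds for $\tilde m$ and $\tilde\sigma$. After exchanging the two points if necessary, there is thus a $\gamma>0$ with

$$\text{(g)}\qquad\tilde m(x,y)-m(x,y)=(\gamma+o(1))(y-x)^2\qquad\text{for }y-x\to0.$$

Let $[a,a']$ be a frame of length $h$. All limits below are for $h\to0$, uniformly in the position of the frame. For pairs $\mathbf p=\langle p,p'\rangle$ and $\mathbf q=\langle q,q'\rangle$ of points in the frame, set $\delta(\mathbf p):=p'-p$ and

$$-\mathbf p:=\langle p',p\rangle,\qquad\mathbf p\oplus\mathbf q:=\langle m(p,q),m(p',q')\rangle,\qquad S(\mathbf p):=\langle m(p,p'),\tilde m(p,p')\rangle.$$

These are again pairs of points in the frame. By the mean value theorem,

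$$\text{(h)}\qquad\Bigl|\delta(\mathbf p\oplus\mathbf q)-\frac{\delta(\mathbf p)+\delta(\mathbf q)}2\Bigr|=|\psi(q'-p')-\psi(q-p)|\le|\delta(\mathbf q)-\delta(\mathbf p)|\cdot\sup_{|z|\le h}|\psi'(z)|,$$

and the last factor tends to 0.

We say that a pair $\mathbf p$, which depends on the frame, *represents $X$ at scale $u=u(h)>0$* if $\delta(\mathbf p)/u\to X$. Suppose that $\mathbf p,\mathbf q$ represent $X,Y$ at scale $u$. Then by (g) and (h),

- $-\mathbf p$ represents $-X$ at scale $u$,
- $\mathbf p\oplus\mathbf q$ represents $X+Y$ at scale $u/2$,
- $S(\mathbf p)$ represents $X^2$ at scale $\gamma u^2$.

Since $(X+Y)^2-(X-Y)^2=4XY$, the pair

$$\mathbf p\otimes\mathbf q:=S(\mathbf p\oplus\mathbf q)\oplus\bigl(-S(\mathbf p\oplus(-\mathbf q))\bigr)$$

represents $XY$ at scale $\gamma u^2/2$. The pair $\mathbf o:=\langle a,a\rangle$ represents 0 at every scale.

We store a pair $\mathbf p_X$ for each register $X$ and a pair $\mathbf e$ for the number 1, all at a common scale. Initially $\mathbf p_X=\mathbf o$, $\mathbf e=\langle a,a'\rangle$ and $u=h$. The assignments $X:=1$ and $X:=-Y$ are immediate. In the next two routines all right hand sides refer to the old pairs.

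- For $X:=Y+Z$, set $\mathbf p_X:=\mathbf p_Y\oplus\mathbf p_Z$. Replace $\mathbf e$ and every other register pair $\mathbf p$ by $\mathbf e\oplus\mathbf o$ and $\mathbf p\oplus\mathbf o$.
- For $X:=Y\cdot Z$, set $\mathbf p_X:=\mathbf p_Y\otimes\mathbf p_Z$. Replace $\mathbf e$ and every other register pair $\mathbf p$ by $\mathbf e\otimes\mathbf e$ and $\mathbf p\otimes\mathbf e$.

By induction, after any fixed sequence of operations the pairs represent the correct integers at a common scale.

To test whether $X>0$, form $\mathbf p_X\oplus(-(\mathbf e\oplus\mathbf o))$ and compare its two components. This pair represents $X-1/2\ne0$, so the answer is correct for all sufficiently small $h$. There are only finitely many sequences of at most $N$ operations, and hence one $h_N>0$ serves for all of them. ∎

## 4 Variations of the Assumptions on the Response-Functions

We first note that the constants $\alpha_0,\alpha_1$ are not needed for Theorem 2.1 if $\omega(h)=O(h^\nu)$ for some $\nu>0$. This holds for example if $\varepsilon^E$ is twice differentiable at $\sigma$. In that case we start with $z=\rho$ and execute $z:=m(0,z)$ a fixed number of times at the beginning of each round, so often that $\omega(z)\le16^{-4n}$ in round $n$. We start a copy with frame $[0,z]$ in round 1, and again in each round after the newest copy has caught up. A copy started in round $n$ catches up by round $2n-1$, and its successor by round $4n-1$. So only its first $4n$ answers are needed, and these are correct by the proof of Lemma 2.7.

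Next we show that (4) cannot be dropped. Call $\varepsilon^E$ *piecewise absolutely continuous* if there are points $0=x_0<\dots<x_k=\sigma_3$ such that it is absolutely continuous on every compact subinterval of each $(x_{i-1},x_i)$. Jumps at the points $x_i$ are allowed. The counting argument below is in the spirit of the analysis of step functions by Maass and Ruf, 1999.

**Theorem 4.1** *For a piecewise absolutely continuous $\varepsilon^E$ that satisfies (2), the following are equivalent.*

*(i) Condition (4) holds.*

*(ii) For all $\Theta,\varepsilon^I$ that satisfy (1) and (3), and all $0\le\Delta_{\min}<\Delta_{\max}$, every Turing machine can be simulated in real-time, with letter coding, by some finite SNN.*

**Proof.** By Theorem 2.1, (i) implies (ii). Suppose that (4) fails. Then $(\varepsilon^E)'\le0$ almost everywhere, so $\varepsilon^E$ is non-increasing on each $(x_{i-1},x_i)$. Let $\Delta_{\min}=1$ and $\Delta_{\max}=2$. On $(0,1)$ let $\varepsilon^I=-1$ and $\Theta=\infty$, and elsewhere let $\varepsilon^I=0$ and $\Theta=1$.

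Consider any finite SNN of this type. Let $C$ be the finite set of the positive numbers $1$, $\kappa$, $\Delta_{u,v}+1$ and $\Delta_{u,v}+x_i$. We claim that every firing time $t>0$ equals $s+c$ for some earlier firing time $s$ in the network and some $c\in C$.

For input neurons this holds by our conventions. Suppose that it fails for a firing of another neuron $v$. Then in some neighbourhood of $t$ the potential $P_v$ is non-increasing, and the threshold that governs this firing is constant. By the definition of $t$ as an infimum, the firing condition holds at some $t'\ge t$ in this neighbourhood. But then it also holds shortly before $t$, a contradiction.

Now let $M$ be a Turing machine that pushes each input bit on a stack and answers each blank by popping a bit. Suppose that the SNN simulates $M$, and that for every sequence of $n$ input bits it uses at most $N$ spikes before the time $t$ at which the next letter arrives. By the claim, $t$ and all earlier firing times are sums of at most $N$ elements of $C$. There are at most $(N+1)^{|C|}$ such sums.

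The future behaviour of the SNN is determined by $t$, the future inputs, and the list of spikes in $[t-3-\sigma_3,t)$. Because of the refractory period this list has bounded length. Hence only $(N+1)^{O(1)}$ situations are possible at time $t$. All $2^n$ bit sequences must lead to different situations, so $N\ge2^{\Omega(n)}$. A real-time simulation would give $N=O(n)$. ∎

Outside this class there are EPSP's that rise continuously but whose derivative vanishes almost everywhere. Even when (4) fails for such a function, our construction gives an almost linear time bound.

**Theorem 4.2** *Assume (1)–(3), and let $\varepsilon^E$ be continuous and strictly increasing on some open interval. Then every machine that consists of a finite control and finitely many queues can be simulated in real-time by a finite SNN with rational weights. If a language is decided by a multitape Turing machine in time $t(n)\ge n$, then for every $\nu>0$ it is decided by such an SNN with $O(t(n)^{1+\nu})$ spikes.*

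**Proof.** Choose $\sigma$ in the interval with rational $W$. Choose $\rho$ so that $2\rho<\min(\tau_{ref},\tau_1,\tau_3-\tau_2)$ and $[\sigma-2\rho,\sigma+2\rho]$ lies in the interval. Then (a) holds. The modules of subsections 2.2 to 2.5 use (4) only through (a).

For $x<y$ and $\lambda=1/2$, the function $g$ from subsection 2.4 is continuous on $[x,y]$, with $g(x)<\varepsilon^E(\sigma)<g(y)$. Hence $x<m(x,y)<y$, which is all that Lemma 2.6 needs. A record with one reading head is a queue, and this proves the first claim.

The second claim follows from the theorem of Hühne, 1993, that for every $k\ge1$ a $t(n)$ time bounded multitape Turing machine can be simulated in time $O(t(n)^{1+1/k})$ by a machine with $k$ queues. ∎

## 5 Conclusion

Linear segments of postsynaptic potentials are not needed for the real-time simulation of Turing machines by finite networks of spiking neurons. One point of positive slope suffices. Among piecewise absolutely continuous EPSP's, this is exactly the condition under which the simulation is possible for all admissible inhibitory responses and thresholds. Smooth EPSP's even provide integer multiplication at unit cost.

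Like the theorem of Maass, our results concern a noise-free model with exact real delays and responses of finite duration. The timing precision that our networks use grows with the length of the computation, at a rate that depends on the shape of the EPSP. For the limits that noise imposes on analog computation see Maass and Orponen, 1998.

We leave open whether Turing machines can be simulated in real-time under the hypothesis of Theorem 4.2 alone.
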